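# Lipschitz Kernels instead of Lipschitz Functions: A Sharp Uniqueness Threshold for Gaussian Process Dynamics with Application to Safe Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety guarantees for control with Gaussian process models commonly assume that both the covariance kernel and the unknown dynamics are Lipschitz continuous. The second assumption makes the closed-loop trajectory unique, but samples of a Lipschitz kernel need not satisfy it. We ask whether the first assumption can replace it, and answer this for the Matérn family. If the kernel is Lipschitz, then almost surely solutions are unique wherever the closed-loop vector field is nonzero. This includes the critical case of the exponential kernel. If the kernel is not Lipschitz, uniqueness almost surely fails under every time-invariant Lipschitz policy. With two or more degrees of freedom, it fails at any prescribed state with nonzero velocity. With one degree of freedom, it holds at each such state but fails on a random dense set. Finally, we show that a uniform error bound certifies global uniqueness for a learned tracking controller.

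## 1 Introduction

Gaussian processes (GPs) are attractive in control because their error can be quantified. Lederer, Umlauft and Hirche [1] derive a uniform error bound for GP regression and use it to bound the tracking error of a feedback linearizing controller. They assume that the unknown function is a sample of the GP, that the kernel is Lipschitz, and that the function is Lipschitz as well.

The two Lipschitz assumptions are far apart. A Matérn kernel of smoothness $\alpha$ is Lipschitz exactly when $\alpha\ge1/2$, whereas its samples are locally Lipschitz only when $\alpha>1$. For the error bound this gap is harmless, since any modulus of continuity can be used. However, Lipschitz continuity of the function has a second role: by the Picard–Lindelöf theorem, it ensures that the plant, the controller and the initial state determine the motion. Can Lipschitz continuity of the *kernel* take over this role?

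Our main contribution is the following equivalence for Matérn kernels. *Under a time-invariant Lipschitz policy, the closed loop is almost surely uniquely solvable at all non-equilibrium states if and only if the kernel is Lipschitz.* For states with nonzero velocity and $m$ degrees of freedom, the almost sure behavior is as follows.

| | $\alpha\ge1/2$ | $\alpha<1/2$, $m=1$ | $\alpha<1/2$, $m\ge2$ |
|---|---|---|---|
| At a prescribed state | unique | unique | branches |
| At all states at once | unique | branches on a dense set | branches on a dense set |

Uniqueness for random fields strictly above the exponent $1/2$ is due to Colombo, Hess-Childs and Rowan [5]. The new parts are the endpoint, which is the exponential kernel, and the behavior of the Matérn process below it.

Section 2 introduces the model and reviews earlier work. Section 3 states the results on uniqueness and branching. Section 4 applies them to learned controllers, and Section 5 gives an example. All proofs are in the appendix.

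## 2 Background

### 2.1 Gaussian Process Dynamics and Uniqueness of Solutions

A Matérn kernel $k$ on $\mathbb R^d$ with smoothness $\alpha>0$ is a stationary kernel with spectral density proportional to
$$(1+\|\Lambda\omega\|^2)^{-\alpha-d/2},$$
where $\Lambda$ is an invertible matrix of length scales [2]. The case $\alpha=1/2$ is the exponential kernel. Its samples have the local roughness of Brownian motion.

We consider the system of [1] with $m$ degrees of freedom,
$$\dot q=v,\qquad \dot v=f(x)+\pi(t,x),\qquad x=(q,v)\in\mathbb R^m\times\mathbb R^m, \tag{1}$$
where $\pi$ is a policy. It is a special case, with $d=2m$, of
$$\dot x=u(t,x):=b(t,x)+Gf(x),\qquad G\in\mathbb R^{d\times m}. \tag{2}$$
For continuous $b$ and $f$, local solutions exist by Peano's theorem.

**Definition 2.1.** A system is *unique at* $(t_0,x_0)$ if, for some $T>0$, all solutions with $x(t_0)=x_0$ coincide on $[t_0,t_0+T]$. Otherwise it *branches* there.

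### 2.2 Related Work

Tracking guarantees based on the GP distribution are developed in [1, 3]. Uniform error bounds that need only Hölder continuity follow from chaining, see for example [4]. These works do not study uniqueness for non-Lipschitz samples.

The closest work is [5]. It treats autonomous random Hölder fields with a finite range decomposition into scales. Away from the zeros of the field, it proves uniqueness above the exponent $1/2$, using cancellations along trajectories and nonlinear Young integrals. It also gives ill-posed examples below $1/2$. The value of the threshold and the underlying cancellation are thus due to [5]. To our knowledge, neither the endpoint nor non-uniqueness for Matérn fields has been established. Regularization by noise [6, 7] is related, but it requires an irregular forcing in time, which (1) does not have.

For fields that are white in time, the alternative between merging and splitting trajectories is well understood [8, 9], and flows at the critical regularity appear in [10]. A state that sweeps through a smooth frozen field sees approximately such a white field [11]. This analogy suggested our results. It does not prove them, because (1) has neither the Markov property nor a separation of scales.

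We borrow several tools: the finite range decomposition of Bauerschmidt [12], martingale correctors [13], conditioning on a lagged past as in stochastic sewing [14], and Shaposhnikov's method of deducing uniqueness from a Hölder flow [15].

## 3 Uniqueness Threshold

The following assumption is in force throughout. In this section, $b$ and $\pi$ are deterministic.

**Assumption 3.1.** The $m$ components of $f$ are independent samples of $\mathcal{GP}(0,k)$, where $k$ is a Matérn kernel of smoothness $\alpha$.

### 3.1 Exploiting Lipschitz Continuity of the Kernel

**Theorem 3.1.** *Let $\alpha\ge1/2$, and let $b$ be locally Lipschitz in $(t,x)$. Then, almost surely, system (2) is unique at every $(t_0,x_0)$ with $u(t_0,x_0)\ne0$.*

A single null set serves for all initial conditions, so the initial state may depend on $f$. Reversing time gives backward uniqueness.

The exponent has a simple explanation. The part of $f$ at length scale $\ell$ has a gradient of size $\ell^{\alpha-1}$, and a moving state meets an independent copy of it after a time of order $\ell$. The resulting stretching has variance $\ell^{2\alpha-1}$ per unit time. For $\alpha>1/2$, this is summable over dyadic scales.

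At $\alpha=1/2$, all scales contribute equally and their interactions must be controlled. The proof cancels the scales with an ordered product of correctors. It shows that $n$ scales stretch at rate $O(n)$, although their Lipschitz constant is of order $2^{n/2}$ or more. This linear rate is enough for uniqueness.

### 3.2 Branching with Several Degrees of Freedom

**Theorem 3.2.** *Let $\alpha<1/2$ and $m\ge2$. Fix $x_0=(q_0,v_0)$ with $v_0\neq0$, and let $\pi$ be time-invariant and Lipschitz near $x_0$. Then, almost surely, system (1) branches at $x_0$.*

No choice of feedback gains prevents this. The effect is also visible for smooth approximations of the plant. Truncate $f$ at scale $2^{-n}$ and resample only the finest remaining scale. The plant changes by $O(2^{-\alpha n}\sqrt n)$, but by Proposition C.2 the change in the orbit does not vanish as $n\to\infty$.

### 3.3 Analysis of a Single Degree of Freedom

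**Theorem 3.3.** *Let $\alpha<1/2$ and $m=1$, with $x_0$ and $\pi$ as in Theorem 3.2.*

1. *Almost surely, system (1) is unique at $x_0$.*
2. *As $v_0'\to v_0$, the forward orbits from $(q_0,v_0')$ and $(q_0,v_0)$ meet with probability tending to one.*
3. *Almost surely, every neighborhood of $x_0$ contains a state at which (1) branches.*

Both theorems come from one estimate. Over short intervals, the velocity difference of two nearby orbits is close to an isotropic martingale in $\mathbb R^m$. The function $\|w\|^{1-2\alpha}$ is strictly subharmonic away from zero for $m\ge2$ and strictly superharmonic for $m=1$. Orbits therefore split in the first case and merge in the second.

## 4 Safety Guarantees with Rough Dynamics

### 4.1 Tracking Control Design

Let $\nu_N$ be the componentwise posterior mean given $N$ observations of $f$ at fixed inputs, with independent Gaussian noise of positive variance. Let $q_d$ be a reference with locally Lipschitz $\ddot q_d$. For gains $k_c,\lambda>0$, put $\tilde q=q-q_d$ and $r=\lambda\tilde q+v-\dot q_d$. The controller of [1] is
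$$\pi(t,x)=-\nu_N(x)+\ddot q_d-k_cr-\lambda(v-\dot q_d). \tag{3}$$
For $\bar\eta>0$, define the tube
$$\mathbb B(t)=\{x:\ \|r\|\le\bar\eta/k_c,\ \ \|\tilde q\|\le\bar\eta/(\lambda k_c)\}.$$

### 4.2 Well-Posedness Analysis

Theorem 3.1 excludes the zeros of the closed-loop field. A uniform error bound keeps the state away from them.

**Theorem 4.1.** *Consider (1) with the controller (3).*

1. *Let $\alpha\ge1/2$. Suppose that $\|f-\nu_N\|\le\bar\eta$ on a compact set $\mathbb X$ with probability at least $1-\delta$. Suppose also that, for each $t\ge0$, we have $\mathbb B(t)\subset\operatorname{int}\mathbb X$ and*
$$\|\dot q_d(t)\|>2\bar\eta/k_c\quad\text{or}\quad\|\ddot q_d(t)\|>2\bar\eta(1+\lambda/k_c). \tag{4}$$
*Then, with probability at least $1-\delta$, every initial state in $\mathbb B(0)$ has exactly one solution on $[0,\infty)$, and this solution satisfies $x(t)\in\mathbb B(t)$.*
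2. *Let $\alpha<1/2$ and let $q_d$ be constant. Then the almost sure conclusions of Theorems 3.2 and 3.3 hold at every prescribed $x_0$ with $v_0\neq0$ that is not a training input.*

The containment in $\mathbb B(t)$ holds for all solutions, whatever $\alpha$ is. Below the threshold, a controller can therefore be safe even though it does not determine the motion.

## 5 Worked Example

The synthetic example in [1] uses $q_d=2\sin t$, $k_c=2$ and $\lambda=1$. Condition (4) can fail only if $|2\cos t|\le\bar\eta$ and $|2\sin t|\le3\bar\eta$, which forces $10\bar\eta^2\ge4$. Suppose that the plant is drawn with an exponential kernel. Then any uniform error bound $\bar\eta\le0.63$ on a neighborhood of the tube certifies a unique trajectory for all time, including at the turning points where $v=0$.

## 6 Conclusion

Within the Matérn family, Lipschitz continuity of the kernel is the exact condition for uniqueness away from equilibria. Below this threshold, the number of degrees of freedom decides whether a typical trajectory merges or splits. Our results leave three cases open: zeros of the closed-loop field, branching under time-varying policies, and Lipschitz kernels outside the Matérn family.

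## A Auxiliary Results

We first decompose $f$ into independent scales of finite range, following [12].

**Lemma A.1.** *There are smooth functions $\psi_\ell$, $\ell>0$, supported in the closed unit ball, such that*
$$f(x)=\int\ell^\alpha\psi_\ell\Big(\frac{x-z}\ell\Big)\,W(dz,d\ell)$$
*satisfies Assumption 3.1. Here $W$ consists of $m$ independent white noises with intensity $\ell^{-d-1}dz\,d\ell$. Each derivative of $\psi_\ell$ is bounded uniformly in $\ell$, and $\int\psi_\ell\ge c>0$ for $\ell\le1$.*

*Proof.* Let $\varphi$ be the Fourier transform of a nonzero, nonnegative, even, smooth function on $\mathbb R$, supported within distance $\min(1,\|\Lambda\|^{-1})$ of zero. Define $\psi_\ell$ by its Fourier transform $\varphi(\sqrt{\ell^2+\|\Lambda\omega\|^2})$.

Since $\varphi$ is even, this is an entire function of $\omega$. It is bounded by $C\exp\|\operatorname{Im}\omega\|$, because $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le\|\operatorname{Im}\zeta\|$ for complex vectors $\zeta$. The Paley–Wiener theorem gives the support. Rapid decay of $\varphi$ gives the derivative bounds. For $\ell\le1$ we have $\int\psi_\ell=\varphi(\ell)\ge\varphi(0)\cos1$.

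The spectral density of each component is proportional to
$$\int_0^\infty\ell^{2\alpha+d-1}\varphi\big(\ell\sqrt{1+\|\Lambda\omega\|^2}\big)^2d\ell=c\,(1+\|\Lambda\omega\|^2)^{-\alpha-d/2}.$$
Multiplying $\varphi$ by a constant matches the variance. ∎

Put $\ell_j=2^{-j}$. For $j\ge1$, let $f_j$ be the contribution of $\ell\in(\ell_j/2,\ell_j]$. Let $f_0$ be the contribution of $\ell>1/2$, which is smooth because its spectral density decays rapidly. Partial sums are written $f_{\le j}$ and $f_{<j}$.

Fix a signed coordinate vector $e$. Let $\mathcal F_s$ be the augmented filtration generated by $f_0$ and by the noise on $\{e\cdot z-\ell\le s\}$. For $j\ge1$, set $f_j^s(x)=\mathbb E[f_j(x)\mid\mathcal F_s]$. This field is smooth in $x$ and continuous in $s$. The support of $\psi_\ell$ and the Itô isometry give three properties.

- **(P1)** We have $f_j^s(x)=f_j(x)$ if $e\cdot x\le s$, and $f_j^s(x)=0$ if $e\cdot x\ge s+2\ell_j$. The same holds for derivatives.
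- **(P2)** The family $\{f_j^{s'}(x):s'\in\mathbb R,\ e\cdot x\ge s\}$ is independent of $\mathcal F_{s-2\ell_j}$.
- **(P3)** The martingale $s\mapsto\nabla^kf_j^s(x)$ has quadratic variation rate at most $C\ell_j^{2\alpha-2k-1}$.

For $K\ge1$, define the local sizes
$$\xi_j(x)=\max_{k\le2}\ \sup_s\ \sup_{\|x'-x\|\le2K^2\ell_j}\ell_j^{k-\alpha}\|\nabla^kf_j^s(x')\|.$$

**Lemma A.2.** *Almost surely, for every $K$ and every bounded set $\mathbb O$,*
$$\sup_n\ \sup_{x\in\mathbb O}\ \frac1n\sum_{j=1}^n\xi_j(x)^2<\infty.$$

*Proof.* Rescale $x'$ and $s$ by $\ell_j$. By (P1), $\xi_j(x)$ is then the supremum of a Gaussian field over a bounded index set. Its variances are bounded, and its increments have variance at most a constant times the distance, uniformly in $j$ and $x$. Dudley's bound and the Borell–TIS inequality [17] give $\mathbb E\exp(c_K\xi_j(x)^2)\le2$.

The scales are independent, so
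$$P\Big(\sum_{j\le n}\xi_j(x)^2>An\Big)\le2^n\exp(-c_KAn).$$
Apply this with $K+1$ in place of $K$ on an $\ell_n$-net of $\mathbb O$, which has $O(2^{nd})$ points. For large $A$, the Borel–Cantelli lemma gives the claim. ∎

In particular, $\xi_j\le C\sqrt j$ on bounded sets, with a finite random $C$. Hence $f_{\le n}\to f$ locally uniformly.

For $e\cdot U>0$, define the *corrector*
$$\chi_j(s,x,U)=\int_0^\infty f_j^s(x+\tau U)\,d\tau,\qquad\text{so that}\qquad(U\cdot\nabla_x)\chi_j=-f_j^s(x). \tag{5}$$
If $e\cdot x=s$, $e\cdot U\ge1/K$ and $\|U\|\le K$, only $\tau\le2K\ell_j$ contributes. Therefore
$$\|\nabla_x^k\nabla_U^l\chi_j\|\le C_K\,\ell_j^{\alpha+1-k}\xi_j(x),\qquad k+l\le2. \tag{6}$$

Along adapted Lipschitz paths $x(s)$ and $U(s)$, the Itô–Wentzell formula [16, Theorem 3.3.1] has no second-order terms:
$$d\chi_j(s,x,U)=\nabla_x\chi_j\,dx+\nabla_U\chi_j\,dU+\chi_j(ds,x,U). \tag{7}$$
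The last term is the stochastic integral against the noise revealed at $s$. The same formula holds for $\nabla_x\chi_j$. The martingale terms for different $j$ have zero covariation, since they use disjoint parts of $W$.

## B Proof of Theorem 3.1

Let $b_n$ be a mollification of $b$ in $(t,x)$ at scale $\ell_n$. Put $U_j=b_n+Gf_{\le j}$ for $j\le n$, and let $\Phi^n$ be the flow of $U_n$.

Fix $e$, a compact rational interval $\mathbb I$, a rational ball $\mathbb O$ with concentric double $2\mathbb O$, and integers $K,K',j_0$. Let $\mathcal G$ be the event that, on $\mathbb I\times2\mathbb O$ and for all $j_0\le j\le n$,
$$e\cdot U_j\ge1/K,\qquad\|U_j\|\le K,\qquad\|\nabla f_0\|\le K',\qquad\sum_{i\le n}\xi_i^2\le K'n.$$
We take $j_0$ large in terms of $K$ and $K'$. By Lemma A.2, almost surely every $(t_0,x_0)$ with $u(t_0,x_0)\ne0$ is interior to $\mathbb I\times\mathbb O$ for one of these countably many choices for which $\mathcal G$ holds. It suffices to treat one choice. Constants in this appendix are deterministic and independent of $n$.

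**Lemma B.1.** *For each $p\ge2$ there are $T,C>0$ such that*
$$\mathbb E\big[1_{\mathcal G}\|\nabla\Phi^n_{t',t''}(x')\|^p\big]\le C2^n$$
*for all $n\ge j_0$, all $x'\in\mathbb O$, and all $t',t''\in\mathbb I$ with $0\le t''-t'\le T$.*

*Proof.* For small $T$, the trajectory from $(t',x')$ stays in $2\mathbb O$ on $\mathcal G$. As long as $e\cdot U_n>0$, parametrize it by $s=e\cdot x$. By (P1), $t(s)$ and $x(s)$ are adapted. A tangent vector $w$ of initial length one satisfies
$$dw=\Big(B+\sum_{j=j_0}^nA_j\Big)w\,dt,\qquad A_j=G\nabla f_j(x),\qquad B=\nabla b_n+G\nabla f_{<j_0}.$$

Put $C_j=G\nabla_x\chi_j(s,x,U_j)$, with $U_j$ evaluated along the trajectory. Write $dx=U_j\,dt+(U_n-U_j)\,dt$. Then (5) and (7) give
$$dC_j=(-A_j+Z_j)\,dt+dM_j,$$
$$Z_j=G\Big((U_n-U_j)\cdot\nabla_x+\frac{dU_j}{dt}\cdot\nabla_U\Big)\nabla_x\chi_j.$$
By (P3), while $e\cdot U_j\ge1/K$, the martingale $M_j$ has quadratic variation rate at most $C\ell_j^{2\alpha-1}\le C$.

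On $\mathcal G$, using $\ell_j^\alpha\le\ell_j^{1/2}$, we have
$$\|A_j\|\le C\ell_j^{-1/2}\xi_j,\qquad\|C_j\|\le C\ell_j^{1/2}\xi_j,$$
$$\|U_n-U_j\|\le C\sum_{j<i\le n}\ell_i^{1/2}\xi_i,\qquad\Big\|\frac{dU_j}{dt}\Big\|\le C+C\sum_{i\le j}\ell_i^{-1/2}\xi_i.$$
Together with (6), this yields
$$\|Z_j\|\le C\ell_j^{1/2}\xi_j+C\sum_{i\le n}2^{-|i-j|/2}\xi_i\xi_j.$$
Since $\xi_j^2\le K'j$ for $j\ge j_0$, a large $j_0$ ensures $\sum_j\|C_j\|\le1/2$.

Now form the ordered product
$$P=(I+C_{j_0})(I+C_{j_0+1})\cdots(I+C_n),$$
with subproducts $P_{<j}$, $P_{\ge j}$ and $P_{>j}$. These matrices and their inverses are bounded. The $M_j$ have zero mutual covariation, so the product rule gives
$$d(Pw)=Dw\,dt+\sum_jP_{<j}\,dM_j\,P_{>j}w,$$
$$D=PB+\sum_jP_{<j}\big(P_{\ge j}A_j-A_jP_{>j}+Z_jP_{>j}\big).$$

Because of the ordering, the difference in the bracket involves only correctors at scale $j$ or finer:
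$$\|P_{\ge j}A_j-A_jP_{>j}\|\le C\|A_j\|\sum_{i=j}^n\|C_i\|\le C\sum_{i=j}^n2^{-(i-j)/2}\xi_i\xi_j.$$
Using $2\xi_i\xi_j\le\xi_i^2+\xi_j^2$, we obtain on $\mathcal G$
$$\|D\|\le C+C\sum_{j\le n}\xi_j^2\le Cn.$$

Stop when $t=t''$, or earlier if one of the adapted conditions
$$e\cdot U_j\ge1/K,\qquad\|U_j\|\le K,\qquad\sum_j\|C_j\|\le1/2,\qquad\|D\|\le Cn$$
fails. Discard the event that one fails initially. On $\mathcal G$, neither of these failures occurs.

Up to the stopping time, $s$ advances by at most $KT$. The drift of $Pw$ is at most $Cn\|Pw\|$, and its quadratic variation rate is at most $Cn\|Pw\|^2$. By Itô's formula, $\exp(-C_pns)\|Pw\|^p$ is a nonnegative local supermartingale. Hence
$$\mathbb E\big[1_{\mathcal G}\|w(t'')\|^p\big]\le C\exp(C_pKTn).$$
Choose $T$ with $C_pKT\le\log2$, and apply this to a basis of initial vectors. ∎

*Proof of Theorem 3.1.* Take $p=20d$. There are $O(4^n)$ pairs $t'\le t''\le t'+T$ in the grid $\mathbb I\cap\ell_n\mathbb Z$. By Lemma B.1, Markov's inequality and the Borel–Cantelli lemma, almost surely on $\mathcal G$,
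$$\|\nabla\Phi^n_{t',t''}\|_{L^p(\mathbb O)}\le2^{4n/p}$$
for all these pairs and all large $n$. Morrey's inequality then gives
$$\|\Phi^n_{t',t''}(x)-\Phi^n_{t',t''}(x')\|\le C\ell_n^{-4/p}\|x-x'\|^{1-d/p},\qquad x,x'\in\mathbb O. \tag{8}$$

Let $X$ be any solution of (2) from $(t_0,x_0)$, on an interval shorter than $T$ during which $(t,X)$ stays in the interior of $\mathbb I\times\mathbb O$. On $\mathcal G$ we have $\|u-U_n\|\le C\sqrt{n\ell_n}$ and $\ell_n\operatorname{Lip}(U_n)\le C$. For consecutive grid times, Grönwall's inequality gives
$$\|X(t_{i+1})-\Phi^n_{t_i,t_{i+1}}(X(t_i))\|\le C\sqrt n\,\ell_n^{3/2}.$$
Apply $\Phi^n_{t_{i+1},t''}$ to both points, use (8), and sum over $i$:
$$\|X(t'')-\Phi^n_{t',t''}(X(t'))\|\le C\ell_n^{-1-4/p}\big(\sqrt n\,\ell_n^{3/2}\big)^{1-d/p}\longrightarrow0.$$

Let $t'$ be the first grid time after $t_0$. Two solutions from $(t_0,x_0)$ differ by $O(\ell_n)$ at $t'$. By (8), the distance between their images under $\Phi^n_{t',t''}$ tends to zero, uniformly in $t''$. Hence the two solutions coincide. ∎

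## C Proof of Theorem 3.2

Throughout this appendix, $\alpha<1/2$ and $\theta=1-2\alpha$. We allow $m=1$ until the final paragraph.

**Lemma C.1.** *Let $H$ be continuous and adapted on a bounded interval. Suppose that $\mathbb E[H(s)\mid\mathcal F_{s-\Delta}]=0$ and $\|H(s)\|_{L^p}\le C_pA$ for all $p$. Then, for $0<\varepsilon<1/2$,*
$$\mathbb E\sup_{s<s'}\frac{\|\int_s^{s'}H\|}{|s'-s|^{1/2-\varepsilon}}\le C_\varepsilon A\sqrt\Delta.$$

*Proof.* Divide $[s,s']$ into blocks of length $\Delta$. The integrals over the even blocks are martingale differences, and so are those over the odd blocks. Burkholder's inequality gives $\|\int_s^{s'}H\|_{L^p}\le C_p'A\sqrt{\Delta|s'-s|}$. For $|s'-s|\le\Delta$ this bound is immediate. Kolmogorov's continuity theorem concludes. ∎

**Reduction.** Choose $i$ with $v_{0,i}\ne0$, and let $e$ be the unit vector of the coordinate $q_i$, with either sign. By stationarity we may assume $e\cdot x_0=0$. Write $x=(s,y)$ with $s=e\cdot x$ and $y\in\mathbb R^{d-1}$. Near $x_0=(0,y_0)$, the orbits of (1) are the graphs of the solutions of
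$$\dot y=b(s,y)+a(y)Gf(s,y). \tag{9}$$
From now on the dot means $d/ds$. Here $a=\pm1/v_i$, the function $b$ is Lipschitz, and $G$ embeds $\mathbb R^m$ as the velocity coordinates.

Multiply $a$ and $b$ by a common nonnegative Lipschitz cutoff with small compact support, equal to one on a closed ball $\mathbb Y$ around $y_0$. We consider (9) on $[0,2T]$ for a small fixed $T$.

Let $(f_j')$ be an independent copy of $(f_j)$, and enlarge $\mathcal F_s$ accordingly. Let $y$ and $y'$ solve (9) with $f$ replaced by
$$f_{<n}+f_n\qquad\text{and}\qquad f_{<n}+f_n',$$
respectively, from deterministic initial values in $\mathbb Y$. Put
$$w=y-y',\qquad R(s)=(\|w(s)\|^2+\ell_n^2)^{1/2}.$$

**Proposition C.2.** *Let $\mathcal E(\varrho)$ be the event that, throughout $[T,2T]$, we have $y\in\mathbb Y$, $R\le\varrho$ and, if $m=1$, also $|w|\ge\ell_n/\alpha$. Then $P(\mathcal E(\varrho))\to0$ as $\varrho\to0$, uniformly in $n$ and in the initial values.*

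*Proof.* **Step 1: windows.** Put $\mu=\alpha^2\theta/30$. Define stopping times by
$$s_0=T,\qquad s_{i+1}=s_i+h_i,\qquad h_i=R(s_i)^{\theta+\mu}.$$
We use the indices before the first $i$ with $R(s_i)>\varrho$ or $s_{i+1}>2T$. The $i$-th *window* starts at $s_i$. It ends at $s_{i+1}$, or earlier if $\|w-w(s_i)\|$ reaches $R(s_i)/2$.

Within a window, abbreviate $R=R(s_i)$ and $h=h_i$. Choose $J$ so that $L=\ell_J$ lies in $(R^{1-\alpha/5}/2,\,R^{1-\alpha/5}]$. For small $\varrho$ we have $8R\le L\le h$, and comparing exponents gives
$$hL^{2\alpha-1}\le CR^{6\mu},\qquad hL^{2\alpha+\alpha^2}+h^{1/2}L^{2\alpha+1/2}\le CR^{1+3\mu}. \tag{10}$$
For a path $Z$ on the window, define
$$[Z]=\sup_{s,s'}\|Z(s')-Z(s)\|\Big(\frac h{L+|s'-s|}\Big)^{1/2}.$$
Every increment of $Z$ is at most $\sqrt2\,[Z]$.

A *tight constant* is a random variable that does not depend on the window or on $\varrho$, and is bounded in probability uniformly in $n$ and the initial values. We write $X\lesssim Y$ if, for each $\varepsilon>0$, there is a tight constant $\Xi$ with $\|X\|\le\Xi R^{-\varepsilon}Y$ in all windows. This absorbs the factors $\sqrt j$ from Lemma A.2.

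By that lemma, $y$ and $y'$ have tight Lipschitz constants. The driving fields have modulus of continuity $\tau^\alpha\sqrt{\log(1/\tau)}$ for small $\tau$, up to a tight constant. For a lag $R\le\Delta\le T$, the $\mathcal F_{s-\Delta}$-measurable predictions
$$\hat y(s)=y(s-\Delta)+\Delta\dot y(s-\Delta),\qquad\hat a(s)=a(y(s-\Delta))$$
therefore satisfy
$$y-\hat y\lesssim\Delta^{1+\alpha},\qquad a-\hat a\lesssim\Delta. \tag{11}$$
Here and below $a=a(y(s))$. The prediction $\hat y'$ is defined and bounded in the same way.

Put $g=\sum_{J<j\le n}f_j$, and let $g'$ be the same sum with $f_n'$ in place of $f_n$. Subtracting the two equations gives
$$\dot w=Aw+G\dot F,\qquad\dot F=a\big(g(s,y)-g'(s,y')\big), \tag{12}$$
$$A=B+\sum_{j=j_0}^JaGA_j,\qquad A_j=\int_0^1\nabla_yf_j(s,y'+\tau w)\,d\tau.$$
Here $j_0$ is fixed with $2\ell_{j_0}\le T$. The matrix $B\lesssim1$ accounts for the differences of $b$, $a$ and $f_{<j_0}$.

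**Step 2: coarse scales.** In $aA_j$, replace $a,y,y'$ by their predictions with lag $2\ell_j$. By (11), the error is $\lesssim\ell_j^{\alpha-2}\ell_j^{1+\alpha}=\ell_j^{2\alpha-1}$. By (P2) and stationarity, the predicted term has conditional mean zero and $L^p$ norm at most $C_p\ell_j^{\alpha-1}$.

Apply Lemma C.1 on $[T,2T]$ for each $j$. Summing the normalized suprema with weights $\ell_j^\varepsilon$ produces one tight constant for all $j$. With $\mathcal A=\int A\,ds$, inequality (10) gives
$$[\mathcal A]\lesssim h^{1/2}L^{\alpha-1/2}+hL^{2\alpha-1}\lesssim R^{3\mu}.$$
Since $A\lesssim L^{\alpha-1}$, we also have $(hL)^{1/2}\sup\|A\|\lesssim R^{3\mu}$.

To estimate $\int_s^{s'}Aw$, start from $(\mathcal A(s')-\mathcal A(s))w(s)$ and bisect the interval until the pieces have length at most $L$. Each of the $O(\log(1/L))$ refinements changes the left-point Riemann sum by at most $C[\mathcal A][w]\,|s'-s|/h$. The last sum differs from the integral by at most $C(hL)^{1/2}\sup\|A\|\,[w]\,|s'-s|/h$. Thus
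$$\Big[\int Aw\,ds\Big]\lesssim R^{3\mu}(R+[w]). \tag{13}$$

**Step 3: fine scales.** Put $V=b(s,y)+aGf_{\le J}(s,y)$. Then
$$\dot V\lesssim L^{\alpha-1},\qquad\dot y-V=aGg(s,y),\qquad\dot y'-V-aGg'(s,y')\lesssim RL^{\alpha-1}.$$
Let $\chi(s,y,V)=\sum_{J<j\le n}\chi_j(s,(s,y),(1,V))$, and define $\chi'$ likewise from $g'$. Set
$$D=\chi(s,y,V)-\chi'(s,y',V).$$
We apply (6), using the mean value theorem for $j<n$ and $\ell_n\le R$ for $j=n$. This gives
$$D\lesssim RL^\alpha,\qquad\nabla_VD\lesssim RL^\alpha,\qquad\nabla_y\chi\lesssim L^\alpha,\qquad\nabla_y\chi'\lesssim L^\alpha.$$

Define $Q(s,y,V)=\nabla_y\chi(s,y,V)\,Gg(s,y)$, and define $Q'$ likewise. By (5) and (7),
$$dF=dM-d(aD)+a^2\big(Q(s,y,V)-Q'(s,y',V)\big)\,ds+Z\,ds, \tag{14}$$
where
$$dM=a\big(\chi(ds,y,V)-\chi'(ds,y',V)\big).$$
The remainder $Z$ consists of $\dot aD$, of $a\nabla_VD\,\dot V$, and of $-a\nabla_y\chi'(\dot y'-V-aGg')$. Hence $Z\lesssim RL^{2\alpha-1}$.

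The terms $Q$ and $Q'$ are too large to be discarded separately, but their means cancel. Replace $a,y,y'$ by their predictions with lag $L$, and replace $V(s)$ by $V(s-L)$. The positions move by $\lesssim L^{1+\alpha}$ and $V$ moves by $\lesssim L^\alpha$. Consequently, each of $g,g',\nabla_y\chi,\nabla_y\chi'$ changes by
$$\lesssim\sum_{j>J}\sqrt j\,\ell_j^\alpha\min\big(1,\ L^{1+\alpha}/\ell_j+L^\alpha\big)\lesssim L^{\alpha+\alpha^2}.$$
So $a^2(Q-Q')$ changes by $\lesssim L^{2\alpha+\alpha^2}$.

By (P2), the fields $Q(s,\cdot,\cdot)$ and $Q'(s,\cdot,\cdot)$ are independent of $\mathcal F_{s-L}$. They have the same law and are stationary in $y$. The predicted difference therefore has conditional mean zero. Its $L^p$ norm is at most $C_pL^{2\alpha}$, because Minkowski's inequality gives $\|\nabla_y\chi\|_{L^p}\le C_pL^\alpha$ uniformly in deterministic $y$ and $V$.

Apply Lemma C.1 for every deterministic $J$, and combine the constants as in Step 2. Then (14) and (10) yield
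$$[F-M]\lesssim Rh^{1/2}L^{\alpha-1/2}+RhL^{2\alpha-1}+hL^{2\alpha+\alpha^2}+h^{1/2}L^{2\alpha+1/2}\lesssim R^{1+3\mu}. \tag{15}$$

**Step 4: the martingale.** Define
$$\Upsilon_\ell(\zeta)=\int_0^2\psi_\ell(\tau-1,\zeta+\tau V)\,d\tau,\qquad\zeta\in\mathbb R^{d-1}.$$
The noise revealed at $s$ is located at the points $z=(s+\ell,z_\perp)$. Its coefficient in $\chi$ is $\ell^{\alpha+1}\Upsilon_\ell((y-z_\perp)/\ell)$. The $m$ components of the noise are independent, so $M$ has covariation matrix $a^2\kappa I_m\,ds$, where
$$\kappa=\int_{\ell_n}^{L/2}\ell^{2\alpha}\|\Upsilon_\ell(\cdot+w/\ell)-\Upsilon_\ell\|_{L^2}^2\,d\ell+2\int_{\ell_n/2}^{\ell_n}\ell^{2\alpha}\|\Upsilon_\ell\|_{L^2}^2\,d\ell.$$

The $H^1$ norm of $\Upsilon_\ell$ is bounded uniformly in $\ell$ and $V$. The first integrand is therefore at most $C\ell^{2\alpha}\min(1,\|w\|^2/\ell^2)$, whose integral is at most $C\|w\|^{1+2\alpha}$ because $\alpha<1/2$.

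For a lower bound, note that $\int\Upsilon_\ell=\int\psi_\ell\ge c$ and that $\Upsilon_\ell$ is supported in the ball of radius $1+2\|V\|$. Its $L^2$ norm is thus bounded below in terms of $\|V\|$. The two translates have disjoint supports when $\ell<\|w\|/(2+4\|V\|)$. Since $R(s)\in[R/2,3R/2]$ on the window and $\|V\|$ is bounded by a tight constant,
$$R^{2-\theta}/\Xi\le\kappa\le CR^{2-\theta}, \tag{16}$$
with $\Xi$ tight and $C$ deterministic.

Start $M$ from zero at $s_i$ and stop it at the end of the window. By (16) and the Burkholder and Kolmogorov inequalities, the conditional $L^p$ norm of $[M]$ given $\mathcal F_{s_i}$ is at most $C_{p,\varepsilon}R^{1+\mu/2-\varepsilon}$. Taking $p$ large gives
$$P\big([M]>R^{1+2\mu/5}\mid\mathcal F_{s_i}\big)\le CR^2\le C\varrho h.$$
Since $\sum_ih_i\le T$, outside an event of probability $C\varrho$ we have
$$[M]\le R^{1+2\mu/5}\quad\text{in every window.} \tag{17}$$

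**Step 5: expansion on one window.** Fix $K$, and take $\varepsilon=\mu/2$ in (13) and (15). Restrict to the event that (17) holds and that the tight constants in (13), (15) and (16) are at most $K$. Then (12) gives
$$[w-GM]\le KR^{5\mu/2}(2R+[w]),\qquad[w]\le R+[w-GM].$$
For $\varrho$ small in terms of $K$, it follows that $[w-GM]\le R^{1+2\mu}$. The increments of $w$ are then smaller than $R/2$, so no window ends early.

Let $\phi(w)=(\|w\|^2+\ell_n^2)^{\theta/2}$. Its derivatives of order $k$ are $O(R^{\theta-k})$ on the window. Let $M_i$ be the terminal value of $M$, and let $S_i=\int a^2\kappa\,ds$ over the window. With derivatives evaluated at $w(s_i)$, define on the whole probability space
$$Y_i=\nabla_v\phi\cdot M_i+\tfrac12M_i^\top\nabla_v^2\phi\,M_i-\tfrac12S_i\operatorname{tr}\nabla_v^2\phi,$$
and put $Y_i=0$ for unused indices. On our event, Taylor's formula gives
$$\phi(w(s_{i+1}))-\phi(w(s_i))=\tfrac12S_i\operatorname{tr}\nabla_v^2\phi+Y_i+O(h_i\varrho^{\mu/5}). \tag{18}$$

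The $Y_i$ are martingale differences. By the deterministic upper bound in (16),
$$\mathbb E[Y_i^2\mid\mathcal F_{s_i}]\le C(R^\theta h_i+h_i^2)\le C\varrho^\theta h_i.$$
Hence $\mathbb E(\sum_iY_i)^2\le C\varrho^\theta$.

**Step 6: summation.** With $w_v$ the velocity part of $w$,
$$\operatorname{tr}\nabla_v^2\phi=\theta R^{\theta-2}\Big(m-(2-\theta)\frac{\|w_v\|^2}{R^2}\Big).$$
For $m\ge2$, this is at least $\theta^2R^{\theta-2}$. For $m=1$ and $|w|\ge\ell_n/\alpha$, it is at most $-\alpha\theta R^{\theta-2}$.

On $\mathcal E(\varrho)$, the factor $|a|$ is bounded below and $\sum_ih_i\ge T-\varrho^\theta$. By (16), the first terms on the right of (18) all have the same sign and have modulus at least $ch_i/K$. The left sides telescope to a quantity of modulus at most $\varrho^\theta$. For small $\varrho$, this forces
$$\Big|\sum_iY_i\Big|\ge\frac{cT}{2K},$$
which has probability $O(K^2\varrho^\theta)$. Let $\varrho\to0$ and then $K\to\infty$. ∎

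*Proof of Theorem 3.2.* Choose the sign of $e$ so that $s$ increases with time, and start both $y$ and $y'$ at $y_0$. Let $\mathcal U_T$ be the event that (9) has exactly one solution from $y_0$ on $[0,2T]$ and that this solution stays in the interior of $\mathbb Y$.

Both driving fields converge to $f$ locally uniformly. On $\mathcal U_T$, the Arzelà–Ascoli theorem therefore shows that $y$ and $y'$ converge uniformly to this solution as $n\to\infty$. For every $\varrho>0$, the event $\mathcal E(\varrho)$ then holds for all large $n$. Fatou's lemma and Proposition C.2 give $P(\mathcal U_T)=0$.

Uniqueness of (1) at $x_0$ would imply $\mathcal U_T$ for some rational $T$. It therefore has probability zero. ∎

## D Proof of Theorem 3.3

*Part 1.* For $m=1$, equation (9) is scalar. Its right side is bounded by a multiple of the Lipschitz cutoff, so solutions never reach a zero of the cutoff. Thus $a$ has a fixed strict sign along them.

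Choose $g\in C_c^\infty(\mathbb R^2)$ equal to one on the region considered, and replace $f$ by $f+cg$ with $c\in\mathbb R$. By strict comparison for scalar equations, solutions from $y_0$ belonging to different values of $c$ are ordered. For each rational $s$, the open intervals between the minimal and the maximal solution at $s$ are therefore disjoint for different $c$. So, for each continuous $f$, uniqueness fails for at most countably many $c$.

By Fubini's theorem, there is a deterministic $c$ for which uniqueness holds almost surely with $f+cg$. The function $g$ belongs to the reproducing kernel Hilbert space $H^{\alpha+1}(\mathbb R^2)$ of $k$. By the Cameron–Martin theorem, the laws of $f$ and $f+cg$ are equivalent. This proves almost sure uniqueness for (9) on $[0,2T]$, from any prescribed point of $\mathbb Y$ and for either sign of $e$.

*Part 2.* Let $y^*$ be the solution from $v_0$, and let $y^k$ be the solutions from a sequence $v_k\to v_0$ with $v_k\ne v_0$. Almost surely, they are all unique and $y^k\to y^*$ uniformly. Let $\mathcal S_T$ be the event that $y^*$ stays in the interior of $\mathbb Y$ on $[0,2T]$.

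Suppose that $\mathcal S_T$ holds and that $0<|y^k-y^*|<\varrho$ throughout $[0,2T]$. Then the approximations started at $v_0$ and $v_k$ satisfy $\mathcal E(\varrho)$ for all large $n$. Apply Fatou's lemma and Proposition C.2, letting first $k\to\infty$ and then $\varrho\to0$. This gives
$$P\big(\mathcal S_T\text{ and }y^k\text{ does not meet }y^*\text{ on }[0,2T]\big)\longrightarrow0. \tag{19}$$
Since $P(\mathcal S_T)\to1$ as $T\to0$, Part 2 follows.

*Part 3.* Choose the sign of $e$ so that $s$ runs backward in time. By (19), almost surely, for every sufficiently small rational $T$, infinitely many $y^k$ meet $y^*$ in $(0,2T]$. From the first meeting point, two different orbits leave forward in time, so (1) branches there. These points converge to $x_0$ as $T\to0$. ∎

## E Proof of Theorem 4.1

The observation noise has positive variance. The joint law of $f$ and the observations is therefore absolutely continuous with respect to the product of the prior and Lebesgue measure. For fixed observation values, $\nu_N$ is a deterministic linear combination of kernel functions. It is Lipschitz if $\alpha\ge1/2$, and it is smooth away from the training inputs for every $\alpha$. By Fubini's theorem, the almost sure conclusions of Section 3 hold for the learned policy (3). This proves Part 2.

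For Part 1, work on the event that the error bound and the conclusion of Theorem 3.1 both hold. Every solution satisfies
$$\frac{dr}{dt}=-k_cr+f(x)-\nu_N(x),\qquad\frac{d\tilde q}{dt}=-\lambda\tilde q+r.$$
If $x(0)\in\mathbb B(0)$, variation of constants gives $x(t)\in\mathbb B(t)$ for as long as the solution stays in $\mathbb X$. Hence it never reaches the boundary of $\mathbb X$, and it exists for all time.

Along such a solution,
$$\|v-\dot q_d\|\le2\bar\eta/k_c,\qquad\|f+\pi-\ddot q_d\|\le2\bar\eta(1+\lambda/k_c).$$
By (4), the closed-loop field $(v,f+\pi)$ never vanishes along it. Suppose that two solutions from the same initial state differ. At the end of their maximal initial interval of agreement, the system would branch at a point where the field is nonzero. This contradicts Theorem 3.1. ∎
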